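# Learning the Control Variate in Agnostic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits in which the learner competes with $N$ policies over $K$ actions and $T$ rounds, helped by a regression model that may be wrong. Wei et al. (2020) showed how much one given loss predictor helps. Their bounds for several predictors grow polynomially with the number of predictors, so they say nothing about a model class. We settle this case by viewing the model as a supply of control variates. Let the model have eluder dimension $d$, let its best member have total squared error $\mathcal E$, and put $D=K\ln N$. Up to factors logarithmic in $T$, the minimax regret is

$$\min\Big\{\sqrt{DT},\ \ \sqrt{\mathcal E}\,(DT)^{1/4}+\sqrt{dD\mathcal E}+d\Big\}.$$

No cardinality or covering number of the model appears. We then separate zero-mean noise from misspecification and find the optimal leading terms in both. For a finite model, learning the control variate adds only a term polylogarithmic in $T$.

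## 1 Introduction

A service that personalizes content usually maintains two objects: a family of candidate policies, and a regression model that predicts the outcome of each action. The model is rarely correct, and acting greedily on it can fall well short of the best policy. Importance sampling needs no model, but it pays the worst-case regret $\sqrt{DT}$ even when outcomes are easy to predict.

Control variates connect the two approaches. Subtracting a prediction before importance weighting, and adding it back afterwards, keeps the estimate unbiased whatever the prediction is. Vlassis et al. (2021) used this freedom in off-policy evaluation. They formed a class of unbiased estimators indexed by control variates, identified its best member, and showed that a member fitted on held-out folds does asymptotically as well.

We ask the corresponding question for online exploration: what regret is possible when the control variate must be learned from a class $\mathcal F$? Wei et al. (2020) introduced this problem for $M$ predictors. Suppressing $K$ and $N$, they proved an upper bound $\sqrt{M\mathcal E}\,T^{1/4}+M$ and a lower bound $\sqrt{\mathcal E}\,T^{1/4}+M$. Jia et al. (2024) observe that tight agnostic bounds were available only for $|\mathcal F|=1$. For a discretized linear model, $M$ is exponential in the dimension and the upper bound is vacuous.

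Our approach resembles that of Vlassis et al., with a different selection criterion. In online learning, a control variate that overpredicts the loss is far more expensive than one that underpredicts it. We therefore use the *lower envelope* of the models that survive a small held-out fold of rounds. This gives the rate in the abstract for every class (Theorem 1). A second rule for the held-out fold exploits zero-mean noise (Theorem 2). Lower bounds show that the first rate, and the leading terms of the second, are optimal up to logarithmic factors (Theorem 3).

### 1.1 Related work

Control variates underlie doubly robust policy evaluation (Dudík et al., 2011) and optimistic online learning (Rakhlin and Sridharan, 2013). Without contexts, a predictor yields regret of order $\sqrt{\mathcal E}$ (Wei and Luo, 2018). Wei et al. (2020) discovered the extra factor $T^{1/4}$ that contexts force. We use their action remapping and extend their hard instance. They also identified overprediction as the difficult case. Cesa-Bianchi and Shamir (2018) used intervals known to contain the losses, in bandits without contexts. Our intervals must be learned, and they contain only the best model, not the losses.

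Regression-based algorithms tolerate a total squared misspecification $\mathcal B$ at a cost of order $\sqrt{KT\mathcal B}$ (Foster et al., 2020). For a correct model with total noise variance $\Lambda$, Jia et al. (2024) obtain $\tilde O(\sqrt{K\Lambda\ln|\mathcal F|}+d\ln|\mathcal F|)$ when each round's variance is announced in advance. They ask whether the announcement can be dropped. Without it, they and Pacchiano (2024) obtain the leading term $d\sqrt{\Lambda\ln|\mathcal F|}$. Ye et al. (2025) treat unknown variances under a fourth-moment condition.

Several of our tools have precedents. Querying with a probability set by disagreement comes from Beygelzimer et al. (2009). Playing the plausible action on which the models disagree most appears in Jia et al. (2024), and grouping observations by width appears in Pacchiano (2024). The counting argument is due to Russo and Van Roy (2013). Our middle lower bound is related to the $\sqrt d$ amplification of misspecification in linear bandits (Du et al., 2020; Lattimore et al., 2020), but uses a nonlinear class.

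## 2 Setup and Notation

In round $t$ the environment chooses a context $x_t$ and the law of a loss vector $\ell_t\in[0,1]^K$. Both may depend on the past. The learner sees $x_t$, plays $A_t\in[K]$, and observes $\ell_t(A_t)$. We write $\mathbb E_t$ for expectation given the past and the environment's current choices, and $\mu_t=\mathbb E_t\ell_t$. For a class $\Pi$ of at most $N$ policies,

$$\mathrm{Reg}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[\mu_t(A_t)-\mu_t(\pi(x_t))\big].$$

We assume $K,N,T\ge2$ and $D=K\ln N\le T$. Exp4 has regret $O(\sqrt{DT})$ (Auer et al., 2002).

The model is a class $\mathcal F$ of $[0,1]$-valued functions of a context–action pair $u=(x,a)$. Fix an unknown $f^*\in\mathcal F$ and define

$$\varepsilon_t^2=\max_a\mathbb E_t\big(\ell_t(a)-f^*(x_t,a)\big)^2,\qquad \beta_t=\max_a\big|\mu_t(a)-f^*(x_t,a)\big|.$$

The learner knows numbers $0\le\mathcal B\le\mathcal E\le T$, with $\mathcal E>0$, such that almost surely

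$$\sum_t\varepsilon_t^2\le\mathcal E,\qquad \sum_t\beta_t^2\le\mathcal B .$$

Thus $\mathcal E$ bounds the total error and $\mathcal B$ bounds the part due to misspecification. The choice $\mathcal B=\mathcal E$ is always valid. For deterministic losses, $\mathcal E$ is the error measure of Wei et al. (2020). They also take it as known, and their Theorem 2 shows that the optimal rate is unattainable otherwise.

A sequence $u_1,\dots,u_n$ is *$\delta$-independent* if each $i$ has a witness pair $f,g\in\mathcal F$ with

$$\sum_{s<i}(f-g)^2(u_s)\le\delta^2\qquad\text{and}\qquad|f-g|(u_i)>\delta .$$

The *eluder dimension* is the greatest length of such a sequence over all $\delta\ge1/T$. We let $d\ge1$ be a known upper bound on it.

Finally, $J=\lceil\log_2T\rceil$, the letters $C$ and $c$ denote positive absolute constants, and

$$\rho=\min\big\{(DT\mathcal B\mathcal E)^{1/4},\ (DT\mathcal B)^{1/3}\big\}.$$

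## 3 A Class of Loss Estimators

Consider one round. Let $p$ be a distribution on a set of actions $\mathcal A$, and draw $A$ from $P=(1-q)p+q\,\mathrm{Unif}(\mathcal A)$, where $0<q\le1/2$. Each $m\in[0,1]^K$ defines an estimator $m+\xi$ on $\mathcal A$, with

$$\xi(a)=\frac{\mathbf 1\{A=a\}}{P(a)}\big(\ell(a)-m(a)\big).$$

Exponential weights with learning rate $\eta$ requires the correction to be bounded below, so we also define $\bar\xi=\max\{\xi,-1/\eta\}$.

**Lemma 1 (Price of a control variate).** *For every $m$ and every $a\in\mathcal A$, we have $\mathbb E[m(a)+\xi(a)]=\mu(a)$, and*

$$\mathbb E\sum_{b\in\mathcal A}p(b)\xi(b)^2\le2\sum_{b\in\mathcal A}\mathbb E\big(\ell(b)-m(b)\big)^2,$$

$$\mathbb E\big[\bar\xi(a)-\xi(a)\big]\le\frac{\eta K}{4q}\,\mathbb E\big(m(a)-\ell(a)\big)_+^2 .$$

*If $q\ge\eta K$, then $\bar\xi=\xi$.*

Only overprediction is multiplied by $1/q$, which can be of order $\sqrt T$. Suppose we know an interval containing $f^*(x,a)$. Taking $m(a)$ to be its lower end keeps the width of the interval out of the expensive term altogether.

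This leads to the following algorithm. Choose $R\ge\max\{\rho,\sqrt{2D\mathcal E},1\}$ and set

$$\eta=\frac{\ln N}{R},\qquad\gamma=\eta K=\frac DR,\qquad q=\gamma\min\Big\{1,\frac{\mathcal E}R\Big\},\qquad\sigma=\frac{\mathcal B}R .$$

The conditions on $R$ imply

$$q\le D\mathcal E/R^2\le1/2,\qquad qT\mathcal B\le R^2. \tag{1}$$

Start from $\mathcal F_1=\mathcal F$ and scores $S_0(\pi)=0$. In round $t$:

1. Let $L_t(a)$ and $U_t(a)$ be the infimum and supremum of $f(x_t,a)$ over $f\in\mathcal F_t$. Let $b_t$ minimize $U_t$. The *plausible* actions are $\mathcal A_t=\{a:L_t(a)\le U_t(b_t)+\sigma\}$. Let $w_t=\max_{a\in\mathcal A_t}(U_t(a)-L_t(a))$.
2. With a probability $r_t$ determined by $w_t$, *audit*: play a plausible action of width $w_t$. Call the resulting pair $u_t$ and its loss $y_t$, and use them to shrink $\mathcal F_t$. The scores do not change.
3. Otherwise keep $\mathcal F_{t+1}=\mathcal F_t$. For each policy put $\tilde\pi_t=\pi(x_t)$ if this action is plausible, and $\tilde\pi_t=b_t$ if not. Let
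$$Q_t(\pi)\propto\exp\big(-\eta[S_{t-1}(\pi)+L_t(\tilde\pi_t)]\big),$$
and let $p_t$ be the law of $\tilde\pi_t$ under $Q_t$. Play from $(1-q)p_t+q\,\mathrm{Unif}(\mathcal A_t)$. With control variate $m=L_t$, update
$$S_t(\pi)=S_{t-1}(\pi)+L_t(\tilde\pi_t)+\bar\xi_t(\tilde\pi_t).$$

If $\mathcal F_t$ becomes empty, the learner plays arbitrarily and we put $r_t=w_t=0$. The audits form the held-out fold: they determine the control variate and are never used to score policies.

**Lemma 2 (Regret with a learned lower envelope).** *If $f^*$ is removed with probability at most $1/T$, then $\mathrm{Reg}\le8R+1+H$, where*

$$H=\mathbb E\sum_t\Big[r_t\min\{1,2\sigma+2w_t\}+(1-r_t)\big(2qw_t+4\gamma w_t^2\big)\Big].$$

## 4 Learning the Control Variate

It remains to choose an audit rule that keeps $f^*$ and makes $H$ small. We never audit when $w_t\le1/T$. Every other round has a *level* $j\in[J]$, defined by $w_t\in(\delta_j,2\delta_j]$ with $\delta_j=2^{j-1}/T$. Both of our rules rest on the following bound.

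**Lemma 3 (Counting audits; Russo and Van Roy, 2013).** *Let $\delta\ge1/T$. Suppose that for each $i\le n$ there are $f,g\in\mathcal F$ with $|f-g|(u_i)>\delta$ and $\sum_{s<i}(f-g)^2(u_s)\le\theta$. Then $n\le d(\theta/\delta^2+1)$.*

### 4.1 Arbitrary Model Classes

Set $\mathcal B=\mathcal E$ and $R=\sqrt{\mathcal E}(DT)^{1/4}+\sqrt{2dJD\mathcal E}+1$. When $w_t>1/T$, audit with probability

$$r_t=\min\{1,\ Jw_t^2/\mathcal E\}.$$

At an audit, charge each $f$ the amount

$$\chi_t(f)=\min\big\{1,\ (f(u_t)-y_t)^2/w_t^2\big\},$$

and remove $f$ once its total charge exceeds $3J$.

**Theorem 1 (Regret for an arbitrary model).** *For any class $\mathcal F$, finite or infinite, this rule audits at most $49dJ^2$ times and gives*

$$\mathrm{Reg}\le C\Big(\sqrt{\mathcal E}\,(DT)^{1/4}+\sqrt{dJD\mathcal E}+dJ^2\Big).$$

The proof applies concentration only to $f^*$, so the size of $\mathcal F$ plays no part. For fixed $K$ and $N$ and $d\le\sqrt T$, the bound is $\tilde O(\sqrt{\mathcal E}\,T^{1/4}+d)$.

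For example, take $M$ base predictors. Let $\mathcal F$ contain every $[0,1]$-valued linear combination of them whose weights are bounded by a fixed polynomial in $T$. Then $d=O(M\ln(MT))$ (Russo and Van Roy, 2013). Competing with the best *combination* of $M$ control variates therefore has the rate that Wei et al. (2020) proved necessary for competing with the best single one.

### 4.2 Separating Noise from Misspecification

Theorem 1 treats all errors alike, although noise can be averaged away. To exploit this we audit more often, which is affordable because a plausible action of small width has small regret.

Let $\mathcal F$ be finite and $\mathcal B\le\sqrt{DT}$. Put

$$R=\rho+\sqrt{2D\mathcal E}+3dJD,\qquad\iota=\ln(2J|\mathcal F|T),$$

$$\Gamma=\gamma\mathcal B+\sqrt{R\iota}+\iota,\qquad\theta_j=2q\mathcal B+4\delta_j\Gamma .$$

When $w_t>1/T$, audit with probability $r_t=q+\gamma w_t$, which is at most $2\gamma\le2/3$. Let $I_j$ be the set of level-$j$ audits so far. After each audit, remove every $f$ for which some $g\in\mathcal F_t$ and some $j$ satisfy

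$$\sum_{s\in I_j}\Big[(g-f)(u_s)\big(y_s-f(u_s)\big)-\tfrac14(g-f)^2(u_s)\Big]>\theta_j. \tag{2}$$

If $\mathcal B>\sqrt{DT}$, then $\rho\ge\sqrt{DT}$, and we run Exp4 instead.

**Theorem 2 (Regret with noise and misspecification).** *For finite $\mathcal F$,*

$$\mathrm{Reg}\le C\Big(\min\big\{(DT\mathcal B\mathcal E)^{1/4},(DT\mathcal B)^{1/3}\big\}+\sqrt{D\mathcal E}\Big)+C\big(dJD+d^2J^2\iota\big).$$

The leading terms do not involve the complexity of the model. The factor $T^{1/4}$ now multiplies $(\mathcal B\mathcal E)^{1/4}$ in place of $\sqrt{\mathcal E}$. For instance, $\mathcal B=1$ and $\mathcal E=\sqrt T$ give regret of order $T^{1/3}$, whereas a bound in terms of $\mathcal E$ alone gives $\sqrt T$.

Taking $\mathcal B=0$, and letting $\Pi$ be the greedy policies of $\mathcal F$, gives the leading term $\sqrt{K\mathcal E\ln|\mathcal F|}$ without announced variances. This is the leading term sought by Jia et al. (2024). Our additive term is larger than the one they aim for, and we need a bound on the total variance.

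## 5 Optimality of the Rates

**Theorem 3 (Lower bounds).** *Let $T$ exceed an absolute constant, and let $N\ge KT$ and $T\ge K\ln^3N$.*

*(i) For every $d\ge4$ and $0<\mathcal E\le T$, there are a class of at most $N$ policies and a model of eluder dimension at most $d$ with the following property. Every algorithm has, on some fixed loss sequence with error at most $\mathcal E$,*

$$\mathrm{Reg}\ge\frac c{\ln T}\min\Big\{\sqrt{DT},\ \sqrt{\mathcal E}(DT)^{1/4}+\sqrt{dD\mathcal E}+d\Big\}.$$

*(ii) For every $\mathcal B$ and $\mathcal E$ as in Section 2, there are a class of at most $N$ policies and a model of size at most $N$ and eluder dimension at most $D$ with the following property. Every algorithm has, in some environment obeying both bounds,*

$$\mathrm{Reg}\ge\frac c{\ln T}\min\Big\{\sqrt{DT},\ \rho+\sqrt{D\mathcal E}\Big\}.$$

Part (i), Theorem 1 and Exp4 together give the minimax rate in the abstract, over this range of $N$ and $T$. Part (ii) matches the leading terms of Theorem 2.

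The middle term of (i) is absent from earlier lower bounds, and it can dominate. With $K=d=T^{1/2}$, $\mathcal E=T^{1/4}$ and $N=KT$, the three terms have orders $T^{1/2}$, $T^{5/8}$ and $T^{1/2}$, while Exp4 gives $T^{3/4}$.

The construction behind this term adds a small random signature to every function in a hard class. In the model, the signatures identify a function from few values, so the eluder dimension is small. The environment then spends its error budget on erasing them.

## 6 Conclusions and Discussion

We determined how much a possibly wrong regression model can help a contextual bandit learner that must compete with a separate policy class. The model indexes a class of unbiased loss estimators. The cost of an estimator is asymmetric in its prediction error, which favors the lower envelope of the surviving models. A held-out fold of $\tilde O(d)$ rounds is enough to learn that envelope.

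**Future Work.** Our algorithms enumerate the policies, as Exp4 does, and our guarantees hold in expectation. We do not know whether the same rates can be reached with an optimization oracle under i.i.d. contexts. We have not shown that the additive term in Theorem 2 is optimal. Theorem 3 concerns the worst class of a given eluder dimension, and particular classes may admit a smaller middle term.

**Societal Impacts.** Lower regret means that fewer users are exposed to poor exploratory decisions. The algorithms do stop trying actions that the model considers clearly inferior. If $\mathcal E$ or $\mathcal B$ is set too low, a small group on which the model is wrong may go unnoticed, so these bounds should be chosen conservatively.

## 7 Proofs of the main results

The longer proof of Theorem 3 is in the Appendix. We use two standard inequalities.

- **(C1)** If $Y_t\in[0,1]$ is adapted and $\sum_t\mathbb E_tY_t\le v$ almost surely, then $\mathbb P(\sum_tY_t>2v+z)\le e^{-z}$. This follows from $e^y\le1+2y$ on $[0,1]$.
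- **(C2)** (Freedman, 1975.) Suppose martingale differences are bounded by $b$ and have total conditional variance at most $v$. With probability at least $1-e^{-z}$, all their partial sums are at most $\sqrt{2vz}+2bz/3$.

**Proof of Lemma 1.** Unbiasedness is immediate. The first inequality follows from $\mathbb E\xi(b)^2=\mathbb E(\ell(b)-m(b))^2/P(b)$ and $p\le2P$. Next,

$$\mathbb E[\bar\xi(a)-\xi(a)]=\mathbb E\big(m(a)-\ell(a)-P(a)/\eta\big)_+ .$$

Apply $(x-z)_+\le x_+^2/(4z)$ and $P(a)\ge q/K$. If $q\ge\eta K$, then $\xi(a)\ge-1/P(a)\ge-1/\eta$. ∎

**Proof of Lemma 2.** Fix $\pi\in\Pi$, and let $\tau\le T$ be the last round with $f^*\in\mathcal F_t$. The event $\{t\le\tau\}$ is determined before round $t$. Rounds after $\tau$ contribute at most $1$ in expectation.

Put $\kappa_t=(2\beta_t-\sigma)_+$. If $\mathcal B>0$, then $\kappa_t\le\beta_t^2/\sigma$, and if $\mathcal B=0$, then $\kappa_t=0$. In both cases $\sum_t\kappa_t\le R$.

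Let $t\le\tau$ and abbreviate $f^*(x_t,\cdot)$ to $f^*$. A minimizer $a^\dagger$ of $f^*$ is plausible, because $L_t(a^\dagger)\le f^*(a^\dagger)\le f^*(b_t)\le U_t(b_t)$. For any plausible $a$,

$$f^*(a)\le L_t(a)+w_t\le U_t(a^\dagger)+\sigma+w_t\le f^*(a^\dagger)+\sigma+2w_t .$$

Hence

$$\mu_t(a)-\min_b\mu_t(b)\le\sigma+2w_t+2\beta_t\le2\sigma+2w_t+\kappa_t. \tag{3}$$

If $\pi(x_t)$ is not plausible, then $f^*(\pi(x_t))>f^*(b_t)+\sigma$. So in every case

$$\mu_t(\tilde\pi_t)-\mu_t(\pi(x_t))\le\kappa_t. \tag{4}$$

Define $\Phi_t=-\eta^{-1}\ln\big(|\Pi|^{-1}\sum_{\pi'}e^{-\eta S_t(\pi')}\big)$. Then $\Phi_0=0$ and $\Phi_\tau-S_\tau(\pi)\le(\ln N)/\eta=R$. In a round without an audit,

$$\Phi_t-\Phi_{t-1}=\frac1\eta\ln\langle p_t,e^{\eta L_t}\rangle-\frac1\eta\ln\langle p_t,e^{-\eta\bar\xi_t}\rangle\ \ge\ \langle p_t,\ L_t+\xi_t-\eta\xi_t^2\rangle .$$

This uses Jensen's inequality, $\ln x\le x-1$, the bound $e^{-x}\le1-x+x^2$ for $x\ge-1$, and the facts $\bar\xi_t\ge\xi_t$ and $|\bar\xi_t|\le|\xi_t|$.

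On plausible actions, $0\le f^*-L_t\le w_t$. Lemma 1 therefore bounds the conditional mean of $\eta\langle p_t,\xi_t^2\rangle$ by $4\gamma(\varepsilon_t^2+w_t^2)$.

It also shows that the increment of $S_t(\pi)$ has conditional mean $\mu_t(\tilde\pi_t)$ plus a clipping term of at most $\gamma\varepsilon_t^2/(4q)$. If $\mathcal E\le R$, the clipping terms sum to at most $R/4$. If $\mathcal E>R$, then $q=\eta K$ and they vanish. Since $4\gamma\mathcal E\le2R$,

$$\mathbb E\sum_{t\le\tau}(1-r_t)\big[\langle p_t,\mu_t\rangle-\mu_t(\tilde\pi_t)\big]\le\tfrac{13}4R+4\gamma\,\mathbb E\sum_t(1-r_t)w_t^2 .$$

Three costs remain. By (3), an audit costs at most $\min\{1,2\sigma+2w_t\}+\kappa_t$. In other rounds, uniform exploration adds at most $q(2\sigma+2w_t+\kappa_t)$ by (3), and remapping adds at most $\kappa_t$ by (4). The $\kappa_t$ terms total at most $2R$, and $2qT\sigma\le2R$ by (1). Adding everything proves the claim. ∎

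**Proof of Lemma 3.** Take $\lfloor\theta/\delta^2\rfloor+1$ empty bins and process the points in order. Put $u_i$ in a bin on whose current contents its pair satisfies $\sum(f-g)^2\le\delta^2$. Such a bin exists, because the sum over all bins is at most $\theta$. Each bin is then a $\delta$-independent sequence, so it holds at most $d$ points. ∎

In the next two proofs, rounds with $w_t\le1/T$ contribute at most $2q+4\gamma/T\le5$ to $H$, because $\gamma\le D\le T$. Sums over $t$ below exclude these rounds.

**Proof of Theorem 1.** The conditional expected charge to $f^*$ in round $t$ is at most $r_t\varepsilon_t^2/w_t^2\le J\varepsilon_t^2/\mathcal E$. These terms sum to at most $J$. By (C1), $f^*$ is removed with probability at most $e^{-J}\le1/T$.

If $f,g\in\mathcal F_s$ and round $s$ is an audit, then $|f-g|(u_s)\le w_s$. The triangle inequality for the metric $\min\{1,|\cdot|/w_s\}$ gives

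$$(f-g)^2(u_s)\le2w_s^2\big(\chi_s(f)+\chi_s(g)\big).$$

At a level-$j$ audit $t$, some $f,g\in\mathcal F_t$ differ by more than $\delta_j$ at $u_t$. Each has total charge at most $3J$, so their squared distance on the earlier level-$j$ audits is at most $48J\delta_j^2$. By Lemma 3 each level has at most $49dJ$ audits. Thus there are at most $49dJ^2$ audits, and $\mathbb E\sum_tr_t\le49dJ^2$.

Since $(1-r_t)w_t^2\le r_t\mathcal E/J$,

$$W:=\mathbb E\sum_t(1-r_t)w_t^2\le49dJ\mathcal E .$$

By Cauchy–Schwarz,

$$H\le5+49dJ^2+2q\sqrt{TW}+4\gamma W .$$

With $\mathcal B=\mathcal E$, the two inequalities in (1) give $q^2T\le D$, so $2q\sqrt{TW}\le14\sqrt{dJD\mathcal E}$. Also $4\gamma W\le196\,dJD\mathcal E/R\le98R$. Lemma 2 finishes the proof. ∎

**Proof of Theorem 2.** We may assume $\mathcal B\le\sqrt{DT}$. Then $\mathcal B\le\rho\le R$. Together with $\mathcal B\le\mathcal E$, this gives $\gamma\sigma\le q$. The choice of $R$ also gives $dJq\le dJ\gamma\le1/3$ and $2\gamma\mathcal E\le R$.

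*Survival of $f^*$.* Fix $g$ and $j$. Let $h_s=(g-f^*)(u_s)$ if round $s$ is a level-$j$ audit and $f^*,g\in\mathcal F_s$, and let $h_s=0$ otherwise. Then $|h_s|\le2\delta_j$. Write $\bar y_s$ for the conditional mean of $y_s$. For $f=f^*$, the summand in (2) splits as

$$h_s(y_s-\bar y_s)+\big[h_s(\bar y_s-f^*(u_s))-h_s^2/4\big].$$

The first parts are martingale differences bounded by $2\delta_j$. Their total conditional variance is at most $(2\delta_j)^2\cdot2\gamma\mathcal E\le(2\delta_j)^2R$. By (C2), their partial sums stay below $2\delta_j(\sqrt{2R\iota}+2\iota/3)$, except with probability $e^{-\iota}$.

The second part is at most $\min\{\beta_s^2,2\delta_j\}$ at a level-$j$ audit and is zero otherwise. At level $j$ we have $r_s\le q+2\gamma\delta_j$. By (C1), these upper bounds sum to at most $2(q+2\gamma\delta_j)\mathcal B+2\delta_j\iota$, except with probability $e^{-\iota}$.

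The two bounds add to at most $\theta_j$. A union bound over $g$ and $j$ shows that $f^*$ is removed with probability at most $1/T$.

*Total width of the audits.* Suppose $f$ and $g$ have both survived so far. Adding the left side of (2) to its counterpart with $f$ and $g$ exchanged gives $\frac12\sum_{s\in I_j}(f-g)^2(u_s)\le2\theta_j$.

Let $n_j$ be the final number of level-$j$ audits. Lemma 3 and $\delta_j\le1\le\Gamma$ give

$$\delta_j^2n_j\le8dq\mathcal B+17d\Gamma\delta_j .$$

If $\gamma\delta_j\ge q$, then $q\mathcal B\le\Gamma\delta_j$, so $\delta_jn_j\le25d\Gamma$. At the other levels, multiplying by $n_j$ and solving the quadratic inequality gives

$$\delta_jn_j\le17d\Gamma+\sqrt{8dq\mathcal Bn_j}.$$

These other levels have $r_t\le3q$, so together they have at most $3qT$ audits in expectation. Cauchy–Schwarz and (1) now yield

$$\mathbb E\sum_tr_tw_t\le2\,\mathbb E\sum_j\delta_jn_j\le50dJ\Gamma+2\sqrt{24\,dJq\cdot qT\mathcal B}\le50dJ\Gamma+6R .$$

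*Conclusion.* Since $\gamma\sigma\le q\le r_t$, we have $r_t\sigma\le q\sigma+r_tw_t$. Also $2qw_t+4\gamma w_t^2\le4r_tw_t$. Hence

$$H\le5+2qT\sigma+8\,\mathbb E\sum_tr_tw_t\le5+50R+400\,dJ\Gamma .$$

Finally, $dJ\gamma\mathcal B\le R/3$ and $dJ\sqrt{R\iota}\le R+d^2J^2\iota$. So $H\le C(R+d^2J^2\iota)$, and Lemma 2 applies. ∎

## Appendix: Proof of Theorem 3

### A.1 A family of hard instances

Take $k$ groups of $v$ contexts, and present each context $n$ times, where $kvn\le T$. Any remaining rounds use a dummy context with all losses equal to $1/2$.

The first $K'\le K-1$ actions are *risky* and have loss $1/2+\Delta$. The others have loss $1/2$. Each group has one exceptional risky context–action pair, its *needle*. There the loss is $1/2+\Delta-(2\Delta/\nu)Z_t$, where the $Z_t$ are independent Bernoulli$(\nu)$ variables. A needle thus has mean loss $1/2-\Delta$.

For a choice $S$ of needles, the policy $\pi_S$ plays each needle at its context and plays action $K$ elsewhere. There are $(vK')^k$ such policies.

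**Lemma 4 (Finding needles).** *Suppose $vK'\ge4$, $n\le vK'/\nu$ and $\Delta\le\nu/4$. Then every algorithm has regret at least $kn\Delta/32$ for some $S$.*

*Proof.* All losses lie in $[0,1]$. Draw $S$ uniformly and fix a group. Put $s=\min\{n,\lfloor vK'/(4\nu)\rfloor\}$, so that $s\ge n/8$.

Couple the real run with a reference run in which this group's needle is replaced by an ordinary risky pair. Mark the first $s$ risky pulls that the reference run makes in the group, or all of them if there are fewer. The marked pulls are independent of this needle's position and of its variables $Z_t$.

At most one pair receives more than $s/2$ marked pulls, and it is the needle with probability at most $1/4$. Some marked pull hits the needle with $Z_t=1$ with probability at most $\nu s/(vK')\le1/4$. So with probability at least $1/2$ neither event occurs, and the real run makes the same marked pulls.

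In that case, if there are $s$ marked pulls, at least $s/2$ of them miss the needle. If there are fewer, the two runs coincide, and the needle is passed over in at least $n-s/2\ge s/2$ rounds. Either way the group contributes regret at least $\Delta s/2$. Every round has nonnegative regret against $\pi_S$ in mean losses, so summing over groups proves the lemma. ∎

### A.2 Choosing the parameters

Let $k_0=\lfloor\ln N/\ln(KT)\rfloor\ge1$ and $D_0=k_0(K-1)$. The hypotheses give $D/(8\ln T)\le D_0\le D$ and $T\ge64D$. Whenever $k\le k_0$, there are at most $(KT)^{k_0}\le N$ policies. Unless stated otherwise, $k=k_0$ and $K'=K-1$. Write $\rho_0$ for $\rho$ with $D_0$ in place of $D$.

**(a) The term $\rho$.** The model contains only the loss function without needles. Put

$$\mathcal B'=\min\{\mathcal B,\sqrt{D_0T}\},\qquad\nu=\max\Big\{\frac{\mathcal B'}{\mathcal E},\Big(\frac{\mathcal B'^2}{D_0T}\Big)^{1/3}\Big\}\le1 .$$

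Suppose first that $\nu\ge16D_0/T$. Let $X=\sqrt{D_0T/\nu}$, and take

$$v=\lfloor\sqrt{\nu T/D_0}\rfloor\ge4,\qquad n=\lfloor vK'/\nu\rfloor,\qquad\Delta=\tfrac14\sqrt{\mathcal B'/X}.$$

Then $kvn\le T$, $X/2\le kn\le X$ and $\Delta\le\nu/4$. The total squared misspecification is $4kn\Delta^2\le\mathcal B'$, and the total error is $4kn\Delta^2/\nu\le\mathcal E$. Lemma 4 gives

$$\mathrm{Reg}\ge\frac{\sqrt{\mathcal B'X}}{256}\ge\frac{\min\{\sqrt{D_0T},\rho_0\}}{256}.$$

When $\mathcal B=\mathcal E$ we have $\nu=1$. The losses are then deterministic, and the bound reads $c\min\{\sqrt{D_0T},\sqrt{\mathcal E}(D_0T)^{1/4}\}$.

If instead $\nu<16D_0/T$, then $\mathcal B'=\mathcal B<16D_0\mathcal E/T$, and so $\rho_0\le2\sqrt{D_0\mathcal E}$. This case is covered by (b).

**(b) The term $\sqrt{D\mathcal E}$.** For $n\ge K$, there are $K$ Bernoulli bandits on which every algorithm has average regret at least $c\sqrt{Kn}$ over $n$ rounds (Auer et al., 2002, proof of Theorem 5.1). Place independent copies on $k_0$ contexts, with $n=\lfloor T/k_0\rfloor$, and multiply all losses by $\sqrt{\mathcal E/T}$.

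Let the model consist of the $K^{k_0}\le N$ possible mean functions, and let the policies be their greedy policies. The model is correct, its eluder dimension is at most $k_0K\le D$, and the total variance is at most $\mathcal E$. The regret is at least $c\sqrt{D_0\mathcal E}$. Together with (a), this proves part (ii).

**(c) The term $d$.** Let $z=\min\{d,\sqrt{D_0T}\}\ge4$, $\nu=1$ and $\Delta=1/4$. Take

$$K'=\min\{K-1,\lfloor z/4\rfloor\},\quad k=\min\{k_0,\lfloor z/(4K')\rfloor\},\quad v=\lfloor z/(kK')\rfloor\ge4,\quad n=vK' .$$

If $kK'=D_0$, then $kvn\le z^2/D_0\le T$. Otherwise $kK'\ge z/8$, so $v\le8$ and $kvn\le64D_0\le T$.

Let the model contain the exact loss function $\ell_S$ for every $S$. An independent sequence cannot repeat a point or use a point where all functions agree. The eluder dimension is therefore at most $kvK'\le d$. The error is zero, and Lemma 4 gives regret at least $z/256$.

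**(d) The term $\sqrt{dD\mathcal E}$.** Let $h=\lfloor d/2\rfloor$.

Suppose first that $h<\max\{64\ln N,\,2048\ln^2T\}$. Since $\ln T\le\ln N\le\sqrt{T/D}$, we get $d\le C\sqrt{T/D}\,\ln T$. Then

$$\sqrt{dD\mathcal E}\le C\sqrt{\ln T}\,\sqrt{\mathcal E}(DT)^{1/4},$$

and (a) suffices.

Otherwise take $\nu=1$, $v=\lfloor\sqrt{T/D_0}\rfloor$, $n=vK'$, and

$$\Delta=\min\Big\{\frac14,\sqrt{\frac{h\mathcal E}{9T}}\Big\},\qquad\alpha=\frac{3\Delta}{\sqrt h}\le\frac\Delta2 .$$

Lemma 4 gives regret at least $\Delta\sqrt{D_0T}/64\ge c\min\{\sqrt{D_0T},\sqrt{dD_0\mathcal E}\}$, whatever model the learner is given.

To build the model, draw independent uniform signs $\zeta_S(u)$ for every $S$ and every risky pair $u$. There are at most $T$ risky pairs. Let $f_S=\ell_S+\alpha\zeta_S$ on these pairs and $f_S=\ell_S$ elsewhere. Each $f_S$ takes values in $[0,1]$ and has error at most $T\alpha^2\le\mathcal E$ on instance $S$. We show that, for some choice of signs, the class $\{f_S\}$ has eluder dimension below $2h\le d$.

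Suppose $u_1,\dots,u_{2h}$ is $\delta$-independent. Its points are distinct risky pairs. Any two functions differ pointwise by at most $3\Delta$, so $\delta<3\Delta$. Where their signs differ, they differ by at least $2\alpha$.

Each of the last $h$ points thus has a witness pair whose signs differ on at most $9\Delta^2/(4\alpha^2)=h/4$ of the first $h$ points. These $h$ witness pairs are distinct, because a pair that witnesses one point is too far apart to witness a later one.

View the witness pairs as edges of a graph on the choices $S$. The graph has at least $\sqrt{2h}$ non-isolated vertices, so it contains a forest with $b=\lceil\sqrt{h/2}\rceil$ edges.

For a fixed forest and $h$ fixed points, the products $\zeta_S\zeta_{S'}$ along the edges are independent uniform sign vectors. By Hoeffding's inequality, each has at most $h/4$ negative entries with probability at most $e^{-h/8}$. The probability that any such points and forest exist is therefore at most

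$$T^h\,N^{2b}\,e^{-hb/8}\le e^{-hb/16}<1,$$

where we used $b\ge32\ln T$ and $h\ge64\ln N$. So suitable signs exist.

Taking the largest of the bounds in (a), (c) and (d), and using $D_0\ge D/(8\ln T)$, proves part (i). ∎
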